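\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\WReg}{\mathrm{WReg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\smax}{smax}
\allowdisplaybreaks

\title{The Cost of Pricing in Contextual\\ Second-Price Pay-Per-Click Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a second-price pay-per-click auction, the estimated click-through rates (CTRs) determine both the winner and the price. The known $\sqrt{T}$ lower bounds on revenue regret come from choosing the winner. We ask how much regret comes from setting the price. Although the price error is of first order in the estimation error, we show that the answer is logarithmic. For any finite predictor class $\calF$ and adversarial contexts and bids, we obtain regret $\order\big(\log|\calF|+\sqrt{\sum_t(K_t-1)\log|\calF|}\big)$, where $K_t$ is the number of different winners that the predictors select in round $t$. When they always agree on the winner, the minimax regret is $\Theta(\log|\calF|)$, however large the horizon and the number of ads. We then give a second algorithm, running in polynomial time for linear models, whose revenue and welfare regrets are both polylogarithmic in $T$ when the two best ads are separated by a gap or the bids are smoothed. Both algorithms post the coordinatewise maximum of one sampled prediction and a randomly rescaled second one. Finally, we prove that even without any doubt about the winner, a learner suffers $\Omega(\sqrt T)$ regret if she ignores past bids or always posts a member of $\calF$.
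\end{abstract}

\section{Introduction}\label{sec:intro}

An advertising platform that charges per click uses its click-through rate (CTR) estimates twice in every auction. It first ranks the ads by bid times estimated CTR. It then charges the winner, per click, the score of the runner-up divided by the winner's estimated CTR. These two uses react very differently to estimation errors. A small error changes the winner only when the two best scores are close, but it changes the price in every auction.

Existing regret bounds for changing bids do not distinguish the two. \citet{feng2023} and \citet{zhangluo2023} measure the revenue lost relative to an auction run with the true CTRs, and show that over $T$ rounds the worst-case loss is of order $\sqrt T$. In particular, with a finite class $\calF$ of CTR predictors and $N_t$ ads in round $t$, \citet{zhangluo2023} obtain regret $\order(\sqrt{\sum_tN_t\log|\calF|})$. The lower bounds in both papers use equal bids and nearly equal CTRs, so that the learner cannot tell which ad to show. They leave the following question open:
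\begin{center}
\emph{When the winner is clear, how much revenue is lost in learning what to charge?}
\end{center}

It is natural to guess that the answer is still $\sqrt T$. After $t$ impressions the winner's CTR is known only to within $1/\sqrt t$, and these errors add up to $\sqrt T$. Moreover, the price depends on the CTR of the runner-up, which is not displayed, and the estimates must be fixed before the bids reveal which ad plays which role. We show that this guess is correct for the types of algorithms used so far, but wrong for the problem itself. Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:finite}, we give an algorithm with regret
$\order\big(\log|\calF|+\sqrt{\sum_t(K_t-1)\log|\calF|}\big)$,
where $K_t\le N_t$ counts the ads that win round $t$ under some predictor. This recovers the bound of \citet{zhangluo2023} in the worst case. The rounds with $K_t=1$ cost only $\order(\log|\calF|)$ in total, even if the predictors disagree completely about the price. No gap, lower bound on the CTRs, or structure in $\calF$ is needed. The first term is optimal, and the second is optimal up to a factor of $\sqrt{\log N}$ with $N$ ads.

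\item In Section~\ref{sec:anchors}, we handle classes for which the winner becomes clear only through learning. One algorithm, without tuning, has revenue \emph{and} welfare regret polylogarithmic in $T$ if the two best ads are separated by a gap $\Delta$, or if adversarial bids are perturbed by noise and the CTRs are bounded below. It runs in polynomial time for linear CTR models. Without contexts, a computationally inefficient version has regret $\widetilde\order(N/\Delta)$, which is optimal up to logarithms.

\item In Section~\ref{sec:lower}, we show that two features of our algorithms are necessary. With $|\calF|=2$ and $K_t=1$ throughout, where our regret is constant, a learner suffers $\Omega(\sqrt T)$ regret if she always posts a member of $\calF$, or if she ignores past bids and prices. The UCB auction of \citet{feng2023} and all the algorithms of \citet{zhangluo2023} have one of these two properties.
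\end{enumerate}

\paragraph{Related works.}
We use the model of \citet{zhangluo2023}. The closest other work is that of \citet{feng2023}, who observe that regret arises even when the correct ad is shown, and bound this part by $\widetilde\order(\sqrt T)$. For \emph{fixed} bids, no contexts and a constant gap, they obtain negative linear regret, because the permanent runner-up keeps an inflated upper confidence bound. That is stronger than our guarantee in their setting, but it relies on the ads never changing roles. \citet{xie2026} analyzes how given CTR errors change the winner and the price of an auction. To our knowledge, no regret bound below $\sqrt T$ has appeared for changing bids under any of the conditions considered here.

Learning payments is known to be expensive under stronger requirements. Regret of order $T^{2/3}$ is necessary for deterministic mechanisms that are truthful over the whole horizon \citep{devanur2009,babaioff2014}, and for learning a VCG mechanism while protecting both the seller and the agents \citep{kandasamy2023}. \citet{chen2026} prove a related trade-off for procurement with frozen payment estimates. Like \citet{zhangluo2023}, we require truthfulness only within each round, and surplus revenue in one round may offset a shortfall in another.

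Several of our tools come from the bandit literature. Tilting a posterior toward favorable models is the idea of Feel-Good Thompson Sampling \citep{zhang2022}, which \citet{zhangluo2023} adapt to auctions. Trading regret against Hellinger or related information measures is central to \citet{foster2021} and \citet{xu2023}. Section~\ref{sec:anchors} uses the confidence sets of \citet{abbasi2011} and \citet{russo2013}, and the fact that a constant probability of optimism suffices for exploration \citep{agrawal2013}. Vectors of the form $g\vee\lambda h$ are convex combinations in the sense of tropical geometry \citep{develin2004}. Our new ingredient is Lemma~\ref{lem:main}, which shows that a random combination of this form earns enough extra revenue to pay for the uncertainty about the runner-up.

\section{Notations and Problem Setup}\label{sec:setup}

\paragraph{General notations.}
We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, $e_i$ for a standard basis vector, and $g\vee h$ for the coordinatewise maximum of two vectors. The operator $\smax$ returns the second largest entry, counted with multiplicity. The notations $\order$ and $\Omega$ hide universal constants, and $\widetilde\order$ also hides logarithms. Throughout, $\eta_0=1/1600$.

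\paragraph{Problem setup.}
There are $T\ge2$ rounds and $N\ge2$ ads per round. (We fix $N$ only to lighten the notation.) Given bids $b\in[0,1]^N$ and a vector $v\in\R_{\ge0}^N$, let $I(v)$ be the smallest index maximizing $b_iv_i$, and let
\[
M_i(v)=\max_{j\ne i}b_jv_j,\qquad d(v)=\frac{M_{I(v)}(v)}{v_{I(v)}}\quad(\text{with }0/0=0).
\]
These are the winner, the best score competing with ad $i$, and the price per click. Note that $d(v)\le b_{I(v)}$, that $d(v)v_{I(v)}=M_{I(v)}(v)$, and that $I$ and $d$ do not change when $v$ is multiplied by a positive number. The bids are always those of the current round. Round $t$ proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item The learner sees a context $x_t$. The true CTR vector $\rho_t\in[0,1]^N$ is hidden.
\item She posts $\widetilde\rho_t\in[0,1]^N$. At the same time, the bids $b_t\in[0,1]^N$ are chosen.
\item Ad $i_t=I(\widetilde\rho_t)$ is displayed at price $d_t=d(\widetilde\rho_t)$ per click.
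\item The learner observes $b_t$ and a click $c_t\sim\mathrm{Bernoulli}(\rho_{t,i_t})$, and earns $c_td_t$.
\end{enumerate}
The contexts and bids come from an adversary who knows the algorithm and the true CTRs and sees all earlier rounds. We write $\E_t$ for the expectation given the earlier rounds, $x_t$ and $b_t$.

\begin{assumption}[Realizability]\label{asm:real}
The learner knows a class $\calF$ of maps from contexts to $[0,1]^N$, and some fixed $f^*\in\calF$ satisfies $\rho_t=f^*(x_t)$ for all $t$.
\end{assumption}

The revenue regret, which we simply call regret, and the welfare regret are
\[
\Reg=\sum_{t=1}^T\Big(\smax_i b_{t,i}\rho_{t,i}-c_td_t\Big),\qquad
\WReg=\sum_{t=1}^T\Big(\max_i b_{t,i}\rho_{t,i}-b_{t,i_t}\rho_{t,i_t}\Big).
\]

\paragraph{Comparisons to contextual bandits.}
The welfare regret is the usual regret of a contextual bandit problem, and it is zero when the correct ad is always shown. The revenue regret can be linear in that case. This difference is what we mean by the cost of pricing.

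\paragraph{Hypothetical regret.}
For a posted vector $X$ and a candidate CTR vector $v$, define
\begin{equation}\label{eq:r}
r(v;X)=M_{I(X)}(v)-d(X)\,v_{I(X)},\qquad r_t(v)=r(v;\widetilde\rho_t)=\max_{j\ne i_t}b_{t,j}v_j-d_tv_{i_t}.
\end{equation}
The function $r_t$ is convex, and the learner knows it at the end of round $t$. Since $M_i(v)\ge\smax_jb_jv_j$ for every $i$, we have $\E[\Reg]\le\E[\sum_tr_t(\rho_t)]$.

\section{Pricing with $\order(\log|\calF|)$ Regret}\label{sec:finite}

In this section $2\le|\calF|<\infty$. We measure the doubt about the winner by
\[
K_t=\big|\{I(f(x_t)):f\in\calF\}\big|,\qquad C_T=\sum_{t=1}^T(K_t-1).
\]
For example, $K_t=1$ if the ratio of the two highest bids exceeds every ratio of CTRs that a predictor allows in context $x_t$. The winner may still change arbitrarily from round to round, and the learner does not know it when she posts $\widetilde\rho_t$.

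\begin{algorithm}[t]
\caption{Exponential Weights with a Randomly Scaled Maximum}\label{alg:finite}
Input: a finite class $\calF$ and a learning rate $\eta\in(0,\eta_0]$. Let $q_1$ be uniform on $\calF$.

For $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item Receive $x_t$. Draw $g_t,h_t\sim q_t$ and $\lambda_t\sim\mathrm{Unif}[0,1]$ independently.
\item Post $\widetilde\rho_t=g_t(x_t)\vee\lambda_th_t(x_t)$, and observe $b_t,i_t,d_t,c_t$.
\item Let $\ell_t(f)=f(x_t)_{i_t}$ if $c_t=1$, and $\ell_t(f)=1-f(x_t)_{i_t}$ otherwise.
\item Update $q_{t+1}(f)\propto q_t(f)\sqrt{\ell_t(f)}\,\exp\big(\eta\, r_t(f(x_t))\big)$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:finite} favors the predictors that explain the clicks and under which the learner would have large regret. To get a bound independent of $T$ we need a constant learning rate, so something must cancel the variance of $r_t$ under $q_t$. The part of this variance that comes from the winner is cancelled by the information in the click. The part that comes from the runner-up is not, since that ad is not displayed.

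The sampling rule cancels this second part with revenue. If $\lambda$ is uniform on $[0,1]$ and $a>c\ge0$, then
\begin{equation}\label{eq:lift}
\E[\max\{c,\lambda a\}]-c=\frac{(a-c)^2}{2a}\in\Big[\tfrac12(\sqrt a-\sqrt c)^2,\ 2(\sqrt a-\sqrt c)^2\Big].
\end{equation}
So the rule raises each estimate by about the variance of its square root. Because $M_i(g\vee\lambda h)=\max\{M_i(g),\lambda M_i(h)\}$, the same is true of the best competing score, whatever the bids are and even if the identity of the runner-up is uncertain. Raising that score raises the price. Raising the winner's estimate lowers the price, but only by an amount that the click information covers. In addition, the rule never creates a new winner. The following lemma makes this precise. All proofs for this section are in Appendix~\ref{app:finite}.

\begin{lemma}\label{lem:main}
Fix $b\in[0,1]^N$ and a finitely supported distribution $q$ on $[0,2]^N$. Draw $f,g,h\sim q$ and $\lambda\sim\mathrm{Unif}[0,1]$ independently. Let $X=g\vee\lambda h$, let $X'$ be an independent copy of $X$, and set
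\[
p_i=\Pr[I(X)=i],\qquad V=\sum_ip_i\,\E\big(\sqrt{g_i}-\sqrt{h_i}\big)^2,\qquad
\Gamma=\E\Big[\one\{I(X)\ne I(X')\}\big|X_{I(X)}-X'_{I(X)}\big|\Big].
\]
Then for every $\eta\in(0,\eta_0]$,
\begin{equation}\label{eq:main}
\E\exp\big(\eta\, r(f;X)\big)\le1+\eta(130V+3\Gamma).
\end{equation}
If $q$ is supported on $[0,1]^N$ and $I(\cdot)$ takes at most $K$ values on its support, then $\Gamma\le\sqrt{8(K-1)V}$.
\end{lemma}

The right-hand side of \eqref{eq:main} involves only the coordinate of the \emph{displayed} ad, and $\Gamma$ vanishes when the winner is certain. This leads to our main result.

\begin{theorem}\label{thm:finite}
Algorithm~\ref{alg:finite} guarantees
\[
\E[\Reg]\le\frac{\log|\calF|}{\eta}+144\,\eta\,\E[C_T].
\]
With the restart schedule in Appendix~\ref{app:finite}, which needs no knowledge of $T$ or $C_T$, it guarantees
\[
\E[\Reg]=\order\Big(\log|\calF|+\sqrt{\E[C_T]\log|\calF|}\Big).
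\]
\end{theorem}

The theorem does not claim that individual prices are accurate. It says that the learner can steer her errors so that, in expectation, undercharging exceeds overcharging by very little. The next result shows that both terms are needed.

\begin{theorem}\label{thm:tight}
Let $k\ge1$ be an integer.
\begin{enumerate}[label=(\alph*),nosep]
\item If $T\ge k$, there is a class of size $2^k$ for which every learner has expected regret $\Omega(k)$ on some instance with $C_T=0$.
\item If $T_0\ge N\ge3$ and $T\ge kT_0$, there is a class of size at most $N^{2k}$ for which every learner has expected regret $\Omega(\sqrt{Ck})$ on some instance with $C_T\le C:=kT_0N$.
\end{enumerate}
\end{theorem}

\section{An Efficient Approach via Confidence Polytopes}\label{sec:anchors}

Algorithm~\ref{alg:finite} enumerates $\calF$, and for a rich class $K_t$ may equal $N$ in every round. We now address both issues. Since $r_t$ is convex, it suffices to control the hypothetical regret at the vertices of a polytope that contains the truth. We call these vertices \emph{anchors}. They need not be valid CTR vectors.

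\begin{assumption}[Anchors]\label{asm:anchors}
A subroutine divides the rounds online into at most $P$ consecutive phases. After seeing $x_t$, it announces whether a new phase starts and outputs $u_t^1,\dots,u_t^m\in\R^N$. Let $w_{t,i}=\max_ku^k_{t,i}-\min_ku^k_{t,i}$ and $\omega_{t,i}=\min\{1,w_{t,i}\}$.
\begin{enumerate}[label=(\roman*),nosep]
\item With probability at least $1-1/T$, each phase has a probability vector $\alpha$ such that $\rho_t=\sum_k\alpha_ku_t^k$ in all of its rounds.
\item Almost surely, $\sum_t\omega_{t,i_t}^2\le D$.
\end{enumerate}
\end{assumption}

Algorithm~\ref{alg:anchors} writes each anchor as the midpoint of an optimistic vector $U_t$ and a reflected vector $v_t^k$. Posting $U_t$ half of the time provides exploration, and the reflection removes the first-order effect of this optimism on the price. Ads whose CTR is still very uncertain simply get their optimistic value.

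\begin{algorithm}[t]
\caption{Randomly Scaled Maximum over Anchors}\label{alg:anchors}
Input: a subroutine satisfying Assumption~\ref{asm:anchors}.

For $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item Receive $x_t$ and the anchors. If a phase starts, reset $a_t$ to the uniform distribution on $[m]$.
\item For each ad $i$, let $\bar u_i=\max_ku^k_{t,i}$, and call $i$ \emph{sharp} if $2w_{t,i}\le\bar u_i\le2$.\\
If $i$ is sharp, set $U_{t,i}=\bar u_i$ and $v^k_{t,i}=2u^k_{t,i}-\bar u_i$ for all $k$.\\
Otherwise, set $U_{t,i}$ and all $v^k_{t,i}$ to the projection of $\bar u_i$ onto $[0,1]$.
\item Let $q_t$ put mass $1/2$ on $U_t$ and mass $a_{t,k}/2$ on $v_t^k$. Draw $g,h\sim q_t$ and $\lambda\sim\mathrm{Unif}[0,1]$ independently.
\item Post $\widetilde\rho_t=\frac12(g\vee\lambda h)$, observe $b_t,i_t,d_t,c_t$, and pass $(i_t,c_t)$ to the subroutine.
\item Update $a_{t+1,k}\propto a_{t,k}\exp(\eta_0y_{t,k})$, where $y_{t,k}=\frac12\big(r_t(U_t)+r_t(v_t^k)\big)$.
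\end{enumerate}
\end{algorithm}

\paragraph{Regret guarantees.}
We express that near ties are rare in two ways. The first uses the gap
\[
\Delta_t=\max_ib_{t,i}\rho_{t,i}-\smax_ib_{t,i}\rho_{t,i}.
\]
The second says that a winner seldom pays almost its whole bid. For $\kappa\ge1$, call the bids \emph{$\kappa$-smooth} if, given the earlier rounds and $x_t$,
\begin{equation}\label{eq:smooth}
\Pr\big[I(v)=i,\ d(v)\ge(1-\varepsilon)b_{t,i}\big]\le\kappa\varepsilon\Pr[I(v)=i]
\end{equation}
for all $v\in\R^N_{\ge0}$, all $i$ with $v_i>0$, and all $\varepsilon\ge0$.

For example, suppose that adversarial positive bids are multiplied by $e^{\sigma Z_i}$, where $\sigma\in(0,1]$ and the $Z_i$ are independent standard Laplace variables, and are then rescaled by a common factor to lie in $[0,1]$. These bids are $(1/\sigma)$-smooth. Indeed, given the other variables, ad $i$ wins when $Z_i$ exceeds a threshold $z$, and $\Pr[Z_i>z+s]\ge e^{-s}\Pr[Z_i>z]$ for $s\ge0$. So for $\varepsilon<1$, the ratio of the two probabilities in \eqref{eq:smooth} is at most $1-(1-\varepsilon)^{1/\sigma}\le\varepsilon/\sigma$.

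\begin{theorem}\label{thm:anchors}
Under Assumption~\ref{asm:anchors}, Algorithm~\ref{alg:anchors} guarantees that both $\E[\Reg]$ and $\E[\WReg]$ are $\order(1+P\log m+B)$, where
\begin{enumerate}[label=(\alph*),nosep]
\item $B=D/\Delta+\Delta\,\E\big|\{t:\Delta_t<\Delta\}\big|$ for any $\Delta>0$, or
\item $B=\kappa D/\rho_{\min}$ if the bids are $\kappa$-smooth and all true CTRs are at least $\rho_{\min}>0$.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:anchors}. The algorithm does not know $\Delta$, $\kappa$ or $\rho_{\min}$. Taking $\Delta=\sqrt{D/T}$ in (a) shows that it keeps a $\sqrt T$ guarantee on every instance. We now give three choices of anchors.

\begin{corollary}\label{cor:anchors}
In each of the following cases, Assumption~\ref{asm:anchors} can be met with $1+P\log m+D=\order(H)$.
\begin{enumerate}[label=(\alph*),nosep]
\item Linear CTRs, $\rho_{t,i}=\langle\theta^*,x_{t,i}\rangle$ with $\theta^*$ and $x_{t,i}$ in the unit ball of $\R^n$: $H=n^3\log^2T$. Here $m=2n$, and each round takes $\order(Nn^2+n^3)$ arithmetic operations.
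\item Non-contextual CTRs, $\rho_t=\rho\in[0,1]^N$: $H=N\log T\log(NT)$.
\item A finite class whose eluder dimension at scale $T^{-1/2}$, as a class of functions of $(x,i)$, is at most $n$, where $n\ge1$: $H=n\log T\log(|\calF|T)$.
\end{enumerate}
In particular, both expected regrets are $\order(H/\Delta)$ if $\Delta_t\ge\Delta$ in all rounds, and $\order(\kappa H/\rho_{\min})$ under the conditions of Theorem~\ref{thm:anchors}(b).
\end{corollary}

Case (b) uses exponentially many anchors. Case (a) with $x_{t,i}=e_i$ is a polynomial-time alternative with a worse dependence on $N$. The gap-dependent bound in case (b) is optimal up to logarithms.

\begin{theorem}\label{thm:gap}
Let $N\ge16$ and $0<\Delta\le1/8$. Every learner has $\E[\Reg]=\Omega(\min\{\Delta T,N/\Delta\})$ on some non-contextual instance with $\Delta_t\ge\Delta$ in all rounds.
\end{theorem}

\section{Lower Bounds for Proper and Bid-Oblivious Learners}\label{sec:lower}

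Call a learner \emph{proper} if she always posts $f(x_t)$ for some possibly random $f\in\calF$. Both exponential weight algorithms of \citet{zhangluo2023} are proper. The next theorem shows that no tuning or sharper analysis of such an algorithm could give Theorem~\ref{thm:finite}.

\begin{theorem}\label{thm:proper}
There is a non-contextual class with $N=3$ and $|\calF|=2$ for which every proper learner has $\E[\Reg]=\Omega(\sqrt T)$ on some fixed bid sequence with $C_T=0$ and $\Delta_t\ge1/2$ for all $t$.
\end{theorem}
\begin{proof}
Let $\calF=\{(1,1,0),(1,0,1)\}$, and draw the bids independently and uniformly from $\{(1,\frac12,0),(1,0,\frac12)\}$. Ad $1$ always wins and is always clicked, so the learner's behavior and revenue do not depend on $f^*$. She earns $1/2$ if she posts the predictor that matches the second bidder and $0$ otherwise, which gives $T/4$ in expectation. If the first bid vector occurs $S$ times, the two possible benchmarks are $S/2$ and $(T-S)/2$. Their maximum has expectation $T/4+\frac12\E|S-T/2|=T/4+\Omega(\sqrt T)$. Hence some bid sequence and some $f^*$ give the claimed regret.
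\end{proof}

Call a learner \emph{bid-oblivious} if her predictions depend on the past only through the contexts, the winners, the clicks and her own randomness, and not through bids or prices. This covers any method that trains a CTR model on click logs and then adds a bonus or noise. Examples are the UCB auction of \citet{feng2023} and the regression-oracle approach of \citet{zhangluo2023}, who point out that the property is useful when a third party runs the auction.

\begin{theorem}\label{thm:oblivious}
For all large $T$, there is a non-contextual class with $N=|\calF|=2$ and CTRs in $[\frac14,\frac34]$ for which every bid-oblivious learner has $\E[\Reg]=\Omega(\sqrt T)$ against some adaptive adversary. The bids of this adversary are $1$-smooth and satisfy $C_T=0$ and $\Delta_t\ge\Delta=\Theta(T^{-1/4})$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The idea is that the learner cannot tell which of the two ads she is undercharging, and the adversary scales up both bids in the auctions that this ad leads. The scale has no effect on winners or clicks. The ratio of the bids is random, with a distribution chosen so that adding noise to the predictions does not help. On the same instances, Algorithm~\ref{alg:finite} has regret $\order(1)$. In terms of the gap, bid-oblivious learners pay $\Omega(1/\Delta^2)$ where Algorithm~\ref{alg:anchors} pays $\widetilde\order(1/\Delta)$.

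\paragraph{Discussion and open questions.}
Our results show that past bids are valuable to the platform even though they need not carry any information about the CTRs: they tell her which errors would be costly. We have not optimized constants or run experiments. We do not know whether the factor $n^3$ in Corollary~\ref{cor:anchors}(a) can be reduced in polynomial time. One factor of $n$ in it comes from enclosing an ellipsoid in a polytope with few vertices. It is also open whether Theorem~\ref{thm:finite} can be matched when $\calF$ is available only through an optimization oracle.

\appendix

\section{Omitted Proofs in Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We realize the copy as $X'=f\vee\lambda'f'$ with fresh $f'\sim q$ and $\lambda'\sim\mathrm{Unif}[0,1]$, so that $(f,X')$ is independent of $X$. Write $I,d$ for $I(X),d(X)$ and $I',d'$ for $I(X'),d(X')$. Write $M=M_I(X)=dX_I$ and $M'=M_{I'}(X')=d'X'_{I'}$.

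\emph{Step 1: the effect of the scaled maximum.}
Let $\phi$ be a coordinate map or one of the maps $M_i$. In both cases $\phi(X)=\max\{\phi(g),\lambda\phi(h)\}$. Let
\[
\sigma^2(\phi)=\E\big(\sqrt{\phi(g)}-\sqrt{\phi(h)}\big)^2=2\Var\sqrt{\phi(g)}.
\]
By \eqref{eq:lift} and the symmetry between $g$ and $h$,
\begin{equation}\label{eq:gain}
\sigma^2(\phi)/4\le\E[\phi(X)-\phi(g)]\le\sigma^2(\phi).
\end{equation}
Let $\mu=\E\sqrt{\phi(g)}$. Since $\phi(X)$ lies between $\phi(g)$ and $\phi(h)$,
\begin{equation}\label{eq:spread}
\E\big(\sqrt{\phi(X)}-\mu\big)^2\le\E\big(\sqrt{\phi(g)}-\mu\big)^2+\E\big(\sqrt{\phi(h)}-\mu\big)^2=\sigma^2(\phi).
\end{equation}
Using $(a-c)^2\le2(a-\mu)^2+2(c-\mu)^2$, symmetry, and the independence of $X$ and $X'$, we get for every $i$
\[
\E\Big[\one\{I=I'=i\}\big(\sqrt{\phi(X)}-\sqrt{\phi(X')}\big)^2\Big]
\le4\,\E\Big[\one\{I'=i\}\big(\sqrt{\phi(X)}-\mu\big)^2\Big]\le4p_i\sigma^2(\phi).
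\]
Define $A=\sum_ip_i\sigma^2(M_i)$. Summing over $i$, first with $\phi=M_i$ and then with the $i$-th coordinate, gives
\begin{equation}\label{eq:same}
\E\Big[\one\{I=I'\}\big(\sqrt M-\sqrt{M'}\big)^2\Big]\le4A,\qquad
\E\Big[\one\{I=I'\}\big(\sqrt{X_I}-\sqrt{X'_I}\big)^2\Big]\le4V.
\end{equation}
Now decompose
\[
r(f;X)=R-G+dL,\qquad R=r(X';X),\quad G=M_I(X')-M_I(f),\quad L=X'_I-f_I.
\]
Both $G$ and $L$ lie in $[0,2]$. Since $I$ is independent of $(f,X')$, \eqref{eq:gain} gives $A/4\le\E G\le A$ and $\E L\le V$.

\emph{Step 2: the first moment.}
On $\{I=I'\}$ we have $R=(d'-d)X'_I$. Exchanging $X$ and $X'$ and averaging gives
\[
\E[R\,\one\{I=I'\}]=\tfrac12\E\big[\one\{I=I'\}(d-d')(X_I-X'_I)\big].
\]
We claim that on this event
\[
(d-d')(X_I-X'_I)\le4\,\big|\sqrt M-\sqrt{M'}\big|\,\big|\sqrt{X_I}-\sqrt{X'_I}\big|.
\]
By symmetry we may assume $X_I\ge X'_I$. We may also assume $d>d'$, since otherwise the left-hand side is at most zero. As $d,d'\le1$,
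\[
\sqrt M-\sqrt{M'}\ge\sqrt{X_I}\big(\sqrt d-\sqrt{d'}\big)\ge\tfrac12\sqrt{X_I}\,(d-d').
\]
Together with $X_I-X'_I\le2\sqrt{X_I}(\sqrt{X_I}-\sqrt{X'_I})$, this proves the claim. By Cauchy--Schwarz and \eqref{eq:same}, $\E[R\,\one\{I=I'\}]\le8\sqrt{AV}$.

On $\{I\ne I'\}$ we have $R=b_{I'}X'_{I'}-dX'_I$. This lies in $[0,2]$, because $d\le b_I$ and $I'$ wins under $X'$. Since $dX_I=M\ge b_{I'}X_{I'}$, we also have
\[
R\le b_{I'}(X'_{I'}-X_{I'})+d(X_I-X'_I).
\]
Hence $\E[R\,\one\{I\ne I'\}]\le2\Gamma$. Collecting the terms and using $8\sqrt{AV}\le A/8+128V$,
\begin{equation}\label{eq:first}
\E\,r(f;X)\le8\sqrt{AV}+2\Gamma-A/4+V\le-A/8+129V+2\Gamma.
\end{equation}

\emph{Step 3: the second moment.}
On $\{I=I'\}$ we have $R=(M'-M)+d(X_I-X'_I)$. Since $(a-c)^2\le8(\sqrt a-\sqrt c)^2$ for $a,c\in[0,2]$, \eqref{eq:same} gives $\E[R^2\one\{I=I'\}]\le64(A+V)$. On $\{I\ne I'\}$ we have $R^2\le2R$. Also $G^2\le2G$ and $L^2\le2L$. Therefore
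\begin{equation}\label{eq:second}
\E\,r(f;X)^2\le3\big(64(A+V)+4\Gamma+2A+2V\big)=198(A+V)+12\Gamma.
\end{equation}
As $|\eta\,r(f;X)|\le1$, we may apply $e^z\le1+z+z^2$. Since $198\eta\le1/8$, the negative term in \eqref{eq:first} cancels the contribution of $A$ in \eqref{eq:second}, and \eqref{eq:main} follows.

\emph{Step 4: the bound on $\Gamma$.}
The set of maximizers of $b_iX_i$ is the set of maximizers of $b_ig_i$, or that of $b_ih_i$, or their union. Thus $I\in\{I(g),I(h)\}$, and at most $K$ of the $p_i$ are positive. Let $\sigma_i^2=\E(\sqrt{g_i}-\sqrt{h_i})^2$. For values in $[0,1]$, \eqref{eq:spread} gives $\E(X_i-X'_i)^2\le8\Var\sqrt{X_i}\le8\sigma_i^2$. Applying Cauchy--Schwarz twice,
\[
\Gamma\le\sum_{i:p_i>0}\sqrt{p_i(1-p_i)}\sqrt{8\sigma_i^2}\le\sqrt{8V\sum_{i:p_i>0}(1-p_i)}\le\sqrt{8(K-1)V}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Almost surely $\ell_t(f^*)>0$ for all $t$, so the updates are well defined. Let
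\[
Z_t=\sum_{f\in\calF}q_t(f)\,e^{\eta r_t(f(x_t))}\sqrt{\ell_t(f)/\ell_t(f^*)}.
\]
Then $q_{t+1}(f^*)=q_t(f^*)e^{\eta r_t(\rho_t)}/Z_t$. Since $q_{s+1}(f^*)\le1$, for every $s$ we have
\begin{equation}\label{eq:potential}
\eta\sum_{t\le s}r_t(\rho_t)\le\log|\calF|+\sum_{t\le s}\log Z_t.
\end{equation}
Fix a round and write $f$ for $f(x_t)$ and $\rho$ for $\rho_t$. Given a posted vector with winner $i$, the expectation of $\sqrt{\ell_t(f)/\ell_t(f^*)}$ over the click is
\[
\sqrt{f_i\rho_i}+\sqrt{(1-f_i)(1-\rho_i)}\le1-\tfrac12\big(\sqrt{f_i}-\sqrt{\rho_i}\big)^2.
\]
Apply Lemma~\ref{lem:main} to the law of $f(x_t)$ under $q_t$. We have $e^{\eta r_t(f)}\ge0.9$ and
\[
\sum_ip_i\,\E\big(\sqrt{f_i}-\sqrt{\rho_i}\big)^2\ge\sum_ip_i\Var\sqrt{f_i}=V/2.
\]
Since $130\eta\le0.1$, it follows that
\begin{align*}
\E_t[Z_t]&\le1+130\eta V+3\eta\sqrt{8(K_t-1)V}-0.225V\\
&\le1+3\eta\sqrt{8(K_t-1)V}-V/8\\
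&\le1+144\eta^2(K_t-1).\tag{AM--GM}
\end{align*}
Taking expectations in \eqref{eq:potential} and using $\log z\le z-1$ proves the first bound.

For the second bound, run a fresh copy of the algorithm with $\eta_k=2^{-k}\eta_0$ in epoch $k=0,1,\dots$. End the epoch after the first round in which its sum of $K_t-1$ exceeds $\log|\calF|/\eta_k^2$. Whether round $t$ is such a crossing round is determined by the earlier rounds, $x_t$ and $b_t$. So the argument above applies to the rounds of the epoch that precede the crossing round, and the crossing round costs at most $1$. Given that epoch $k$ starts, its expected regret is therefore at most $1+145\log|\calF|/\eta_k=\order(\log|\calF|/\eta_k)$.

Epoch $k\ge1$ starts only if $C_T>\log|\calF|/\eta_{k-1}^2$, that is, only if $\log|\calF|/\eta_k<2\sqrt{C_T\log|\calF|}$. Summing the geometric series over the epochs that start and applying Jensen's inequality completes the proof.
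\end{proof}

The next lemma is used for both Theorem~\ref{thm:tight}(a) and Theorem~\ref{thm:oblivious}. Let $N=2$ and $0<\delta\le2^{-12}$, and set
\[
\gamma=\sqrt\delta/8\ge8\delta,\qquad\zeta=1-\gamma,\qquad\rho^\pm=\big(\tfrac12\pm\delta,\ \tfrac12\mp\delta\big).
\]
For $s\in\{(1,\frac12),(\frac12,1)\}$, define a bid distribution $\mathcal B_s$ as follows. Draw a \emph{leader} $j\in\{1,2\}$ and $\xi\in[0,\zeta]$ uniformly and independently. The leader bids $s_j$ and the other ad bids $s_j\xi$.

\begin{lemma}\label{lem:two}
\begin{enumerate}[label=(\roman*),nosep]
\item Under both $\rho^+$ and $\rho^-$, the leader has the highest true score, with gap at least $\gamma/8$. The distribution $\mathcal B_s$ is $1$-smooth, and for every $v$ the law of $I(v)$ does not depend on $s$.
\item For every distribution of the posted vector, there are choices $s^\pm$ and numbers $a^\pm\ge0$ with $a^++a^-\ge\delta/8$, such that the expected one-round regret with CTRs $\rho^\pm$ and bids from $\mathcal B_{s^\pm}$ is at least $a^\pm-\delta/64$.
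\end{enumerate}
\end{lemma}
\begin{proof}
(i) The gap is at least $\frac12\big(\frac12-\delta-\zeta(\frac12+\delta)\big)\ge\frac12(\gamma/2-2\delta)\ge\gamma/8$. The winner depends on the bids only through $Z=\log(b_1/b_2)$. For either $s$, this variable has density $e^{-|z|}/(2\zeta)$ on $\{|z|\ge\log(1/\zeta)\}$. It is symmetric, and its density at $z$ is at most $\Pr[Z>z]$. Hence $\Pr[Z>z+u]\ge e^{-u}\Pr[Z>z]$ for $u\ge0$, which gives \eqref{eq:smooth} with $\kappa=1$.

(ii) Fix a posted vector, and first suppose that the leader bids $1$ and the other ad bids $\xi$. Let $z$ be the estimate of the other ad divided by that of the leader. The leader wins if $\xi z<1$, at price $\xi z$. Otherwise the other ad wins, at price $1/z$. Count an ad's price as zero when it loses. Then the expected prices $\pi$ of the leader and $\nu$ of the other ad are
\[
(\pi,\nu)=\Big(\frac{\zeta z}2,\ 0\Big)\ \text{ if }z\le\frac1\zeta,\qquad
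(\pi,\nu)=\Big(\frac1{2\zeta z},\ \frac1z\Big(1-\frac1{\zeta z}\Big)\Big)\ \text{ if }z>\frac1\zeta.
\]
Let $(\pi_j,\nu_j)$ be these values when $j$ leads. The two leaders give ratios $z$ and $1/z$ for some $z\ge1$. With $y=\min\{1,1/(\zeta z)\}$, we claim that
\begin{equation}\label{eq:prices}
\nu_1+\nu_2=\zeta y(1-y),\qquad|\pi_1-\pi_2|\le\gamma,\qquad
\pi_1+\pi_2+\nu_1+\nu_2\le\zeta+\frac{\gamma^2}2-\zeta(1-y)^2.
\end{equation}
If $z\le1/\zeta$, then $y=1$ and $\{\pi_1,\pi_2\}=\{\zeta z/2,\zeta/(2z)\}$. Their difference is at most $(1-\zeta^2)/2\le\gamma$, and their sum is at most $(1+\zeta^2)/2=\zeta+\gamma^2/2$. If $z>1/\zeta$, then $\{\pi_1,\pi_2\}=\{y/2,\zeta^2y/2\}$, and the four prices add up to $y\gamma^2/2+\zeta(2y-y^2)$. If an estimate is zero, all prices are zero and \eqref{eq:prices} holds with $y=0$.

When $j$ leads with bid $1$, the expected regret is
$R_j^\pm=\rho^\pm_{3-j}\,\zeta/2-\rho_j^\pm\pi_j-\rho^\pm_{3-j}\nu_j$.
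By \eqref{eq:prices},
\[
R_1^\pm+R_2^\pm\ge\frac\zeta2(1-y)^2-\frac{\gamma^2}4-\delta\gamma-\delta\zeta(1-y)
\ge-\frac{\delta^2}2-\frac{\gamma^2}4-\delta\gamma\ge-\gamma^2.
\]
Moreover, the differences $Q^\pm=R_1^\pm-R_2^\pm$ satisfy
\[
Q^--Q^+=2\delta(\zeta+\pi_1+\pi_2-\nu_1-\nu_2)\ge\tfrac32\delta\zeta\ge\delta.
\]
Both inequalities are preserved by averaging over the posted vector, so let $R_j^\pm$ and $Q^\pm$ now denote the averages. Regret is proportional to the scale of the bids. Let $s^\pm$ give scale $1$ to the leader with the larger $R_j^\pm$. The expected regret is then
\[
\tfrac12\max_jR_j^\pm+\tfrac14\min_jR_j^\pm=\tfrac38(R_1^\pm+R_2^\pm)+\tfrac18|Q^\pm|\ge\tfrac18|Q^\pm|-\gamma^2.
\]
Take $a^\pm=|Q^\pm|/8$, and recall that $\gamma^2=\delta/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
A round with $b_t=e_1$ has $K_t=1$, zero revenue and a zero benchmark. We use such rounds to pad both constructions to length $T$.

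(a) Let $\delta=2^{-12}$, let $\calF$ consist of all maps from $[k]$ to $\{\rho^+,\rho^-\}$, and draw $f^*$ uniformly. In round $t\le k$, present context $t$. The sign of $f^*(t)$ is independent of the earlier rounds and of $\widetilde\rho_t$. Choose the bids by Lemma~\ref{lem:two}(ii), applied to the conditional law of $\widetilde\rho_t$. Then $K_t=1$, and the expected regret of the round is at least $\delta/16-\delta/64$. So some $f^*$ gives regret $\Omega(k)$.

(b) \citet[Section~3 and Appendix~A]{zhangluo2023} show the following for $T_0\ge N\ge3$. There is a set of $\binom N2$ CTR vectors such that, with all bids equal to $1$, every learner has expected regret $\Omega(\sqrt{NT_0})$ over $T_0$ rounds on one of them. Let $\calF$ consist of all maps from $[k]$ to this set, and present each context for $T_0$ consecutive rounds. Once the CTRs of the earlier blocks are fixed, the learner acts on the next block as a randomized non-contextual learner, and we choose a hard vector for it. The total regret is $\Omega(k\sqrt{NT_0})=\Omega(\sqrt{Ck})$.
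\end{proof}

\section{Omitted Proofs in Section~\ref{sec:anchors}}\label{app:anchors}

\begin{proof}[Proof of Theorem~\ref{thm:anchors}]
By construction, $0\le v^k_{t,i}\le U_{t,i}\le2$. So $\widetilde\rho_t\in[0,1]^N$, it gives the same auction as $X=g\vee\lambda h$, and Lemma~\ref{lem:main} applies to $q_t$.

Let $\tau$ be the first round for which no single $\alpha$ represents the true CTRs in the current phase up to and including that round, with $\tau=T+1$ if there is none. The event $\{t<\tau\}$ is determined by the earlier rounds and $x_t$. By Assumption~\ref{asm:anchors}(i), the rounds $t\ge\tau$ contribute at most $1$ to either expected regret.

\emph{Step 1: bounds for one round.}
Fix $t<\tau$ and drop it from the notation. For every ad $i$,
\begin{equation}\label{eq:box}
U_i-\omega_i\le\rho_i\le U_i,\qquad U_i-2\omega_i\le v_i^k\le U_i,\qquad U_i-2\omega_i\le X_i\le U_i.
\end{equation}
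For sharp ads this holds because $\omega_i=w_i$. For the others it holds because $v_i^k=U_i=\min\{\bar u_i,1\}$. Define
\[
I=I(X),\quad J=I(U),\quad i^*=I(\rho),\quad W=\omega_I+\omega_J,\quad\psi_i=\min\{\omega_i,\omega_i^2/\rho_i\},
\]
with $\psi_i=\omega_i$ if $\rho_i=0$. Let $\calE$ be the event that $I$, $J$ and $i^*$ are not all equal, and let
\[
\chi=\psi_I+W\one\{\calE\}.
\]
We bound four quantities in terms of $\chi$.

First, by \eqref{eq:box},
\begin{equation}\label{eq:welfare}
b_{i^*}\rho_{i^*}\le b_JU_J\le b_JX_J+2\omega_J\le b_IX_I+2\omega_J\le b_I\rho_I+2W.
\end{equation}
The welfare loss is zero outside $\calE$, so it is at most $2\chi$.

Second, the coordinates of the ads that are not sharp are constant under $q$. For a sharp ad with $U_i>0$, we have $(\sqrt{g_i}-\sqrt{h_i})^2\le\min\{2\omega_i,4\omega_i^2/U_i\}\le4\psi_i$, and the left-hand side is zero if $U_i=0$. Thus $V\le4\E_t[\psi_I]$.

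Third, if $I\ne I'$, then either $I\ne J$, or $I=J$ and $I'\ne J$. Thus
\[
\Gamma\le2\E_t[\omega_I\one\{I\ne J\}]+2\omega_J\E_t[\one\{I\ne J\}]\le2\E_t[W\one\{\calE\}].
\]

Fourth, let $\bar\rho=\frac12\big(U+\sum_k\alpha_kv^k\big)$, where $\alpha$ represents the true CTRs in all rounds of this phase before $\tau$. For sharp ads, $\bar\rho_i=\rho_i$. For any other ad, either $\rho_i\le\bar u_i<2w_i$, or $\bar u_i>2$ and hence $w_i>1$. In both cases $\rho_i\le2\omega_i$, so $0\le\bar\rho_i-\rho_i\le\omega_i\le2\psi_i$. By the monotonicity of $M_I$ and the convexity of $r_t$,
\begin{equation}\label{eq:convex}
r_t(\rho)\le r_t(\bar\rho)+2\psi_I\le\sum_k\alpha_ky_{t,k}+2\psi_I.
\end{equation}

\emph{Step 2: summing over rounds.}
Let $Z_t=\E_{f\sim q_t}e^{\eta_0r_t(f)}$. By convexity of the exponential, $\sum_ka_{t,k}e^{\eta_0y_{t,k}}\le Z_t$. As in \eqref{eq:potential}, summing over the rounds of one phase that precede $\tau$ gives
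\[
\eta_0\max_k\sum_ty_{t,k}\le\log m+\sum_t\log Z_t.
\]
This holds on every sample path, so it can be combined with \eqref{eq:convex} even though $\alpha$ is random. By Lemma~\ref{lem:main} and Step~1, $\E_t[\log Z_t]\le\eta_0(130V+3\Gamma)\le520\eta_0\E_t[\chi_t]$ for $t<\tau$. Consequently
\[
\max\big\{\E[\Reg],\E[\WReg]\big\}\le1+\frac{P\log m}{\eta_0}+522\,\E\sum_{t<\tau}\chi_t.
\]
It remains to show that $\E\sum_{t<\tau}\chi_t=\order(B)$. Note that $X=U$ whenever $g=U$. So for every nonnegative function $F$, which may depend on the bids,
\begin{equation}\label{eq:optimism}
F(U)\le2\E_t[F(X)].
\end{equation}

\emph{Step 3: part (a).}
On $\calE$ we have $\Delta_t\le2W$. Indeed, if $I\ne i^*$ this follows from \eqref{eq:welfare}, and if $J\ne i^*$ then $\Delta_t\le b_JU_J-b_J\rho_J\le\omega_J$. Outside $\calE$ we have $\rho_I=\rho_{i^*}\ge\Delta_t$. Also, $\chi\le2W$ always.

Hence $\chi\le4W^2/\Delta$ if $\Delta_t\ge\Delta$. If $\Delta_t<\Delta$, we use $\chi\le2W\le W^2/\Delta+\Delta$. By \eqref{eq:optimism}, $\E_t[W^2]\le2\E_t[\omega_I^2]+2\omega_J^2\le6\E_t[\omega_I^2]$. Assumption~\ref{asm:anchors}(ii) now gives
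\[
\E\sum_{t<\tau}\chi_t\le\frac{24D}\Delta+\Delta\,\E\big|\{t:\Delta_t<\Delta\}\big|.
\]

\emph{Step 4: part (b).}
Let $\varepsilon_i=2\omega_i/\rho_{\min}$. Since $U_i\ge\rho_{\min}$, \eqref{eq:box} shows that $X_i$ and $\rho_i$ both lie in $[(1-\varepsilon_i)U_i,U_i]$. Define
\[
F(v)=\omega_{I(v)}\,\one\big\{d(v)\ge(1-\varepsilon_{I(v)})b_{I(v)}\big\}.
\]
Suppose that $\calE$ occurs. Then some $j\ne J$ wins under some $v\in\{X,\rho\}$, so $b_jU_j\ge b_jv_j\ge b_Jv_J\ge(1-\varepsilon_J)b_JU_J$. This shows that $F(U)=\omega_J$.

Suppose in addition that $\omega_I>\omega_J$, so that $I\ne J$. Then $F(X)=\omega_I$. This is immediate if $\varepsilon_I\ge1$. Otherwise $X_I>0$, and
\[
M_I(X)\ge b_JX_J\ge(1-\varepsilon_I)b_JU_J\ge(1-\varepsilon_I)b_IX_I.
\]
In all cases $W\one\{\calE\}\le2F(U)+2F(X)$, and \eqref{eq:optimism} gives $\E_t[W\one\{\calE\}]\le6\E_t[F(X)]$.

Given the earlier rounds and $x_t$, the bids are independent of $X$. We apply \eqref{eq:smooth} with $v=X$ and $\varepsilon=\varepsilon_i$ for each $i$. (If $X_i=0$, then $\varepsilon_i\ge1$ and the inequality is trivial.) This bounds the conditional expectation of $F(X)$ by that of $2\kappa\omega_I^2/\rho_{\min}$. Finally, $\psi_I\le\omega_I^2/\rho_{\min}$. Hence $\E\sum_{t<\tau}\chi_t\le13\kappa D/\rho_{\min}$.
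\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anchors}]
(a) Let $\Lambda_t=\mathrm{Id}+\sum_{s<t}x_{s,i_s}x_{s,i_s}^\top$ and $\widehat\theta_t=\Lambda_t^{-1}\sum_{s<t}c_sx_{s,i_s}$, and let $\beta=1+\frac12\sqrt{n\log(1+T)+2\log T}$. We use three facts from \citet[Theorem~2, Lemmas~11 and~12]{abbasi2011}:
\begin{itemize}[nosep]
\item with probability at least $1-1/T$, $\|\widehat\theta_t-\theta^*\|_{\Lambda_t}\le\beta$ for all $t$;
\item $\sum_t\|x_{t,i_t}\|^2_{\Lambda_t^{-1}}\le2\log\det\Lambda_{T+1}\le2n\log(1+T)$;
\item $\|x\|^2_{\Lambda_s^{-1}}\le\|x\|^2_{\Lambda_t^{-1}}\det\Lambda_t/\det\Lambda_s$ for all $x$ and all $s\le t$.
\end{itemize}
Start a new phase whenever $\det\Lambda_t$ exceeds twice its value at the start of the current phase. Then $P=\order(n\log T)$. In a phase that starts in round $s$, factor $\Lambda_s^{-1}=SS^\top$ and form the $2n$ parameters $\widehat\theta_s\pm\sqrt n\beta Se_k$, $k\in[n]$. The anchors are their linear predictions for the $N$ ads.

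On the event in the first fact, $\|S^{-1}(\theta^*-\widehat\theta_s)\|_1\le\sqrt n\beta$. So $\theta^*$ is a convex combination of the $2n$ parameters, which gives Assumption~\ref{asm:anchors}(i). Moreover,
\[
w_{t,i}^2=4n\beta^2\|S^\top x_{t,i}\|_\infty^2\le4n\beta^2\|x_{t,i}\|^2_{\Lambda_s^{-1}}\le8n\beta^2\|x_{t,i}\|^2_{\Lambda_t^{-1}}.
\]
Thus $D=16n^2\beta^2\log(1+T)=\order(n^3\log^2T)$ is valid. Computing the anchors takes $\order(Nn^2)$ operations, and the matrix computations take $\order(n^3)$.

(b) For an ad that has been displayed $j\ge1$ times, take the interval of radius $\sqrt{\log(2NT^2)/(2j)}$ around its empirical CTR. Round its endpoints outward to multiples of $1/T$ and intersect it with $[0,1]$. For $j=0$, take $[0,1]$. By Hoeffding's inequality and a union bound, all these intervals contain the true CTRs with probability at least $1-1/T$.

Use one phase. For each point of $\{0,\frac1T,\dots,1\}^N$, let the anchor be its projection onto the current product of intervals. On the event above, the grid points obtained by rounding each coordinate of $\rho$ up or down are never moved, and $\rho$ is a fixed convex combination of them. We have $\log m=N\log(T+1)$. Summing the squared lengths of the intervals over $j$ and over the ads gives $D=\order(N\log T\log(NT))$.

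(c) \citet[Propositions~2 and~3]{russo2013} construct least-squares confidence sets $\calF_t\subseteq\calF$ with a parameter $\beta=\order(\log(|\calF|T))$ and the following two properties. With probability at least $1-1/T$, all of them contain $f^*$. For every $\varepsilon\ge T^{-1/2}$, the range of $f(x_t)_{i_t}$ over $f\in\calF_t$ has length more than $\varepsilon$ in at most $(4\beta/\varepsilon^2+1)n$ rounds.

Use one phase and one anchor for each $f\in\calF$, obtained by projecting each $f(x_t)_i$ onto the interval spanned by $\{f'(x_t)_i:f'\in\calF_t\}$. The anchor of $f^*$ equals $\rho_t$ whenever $f^*\in\calF_t$, and
\[
\sum_t\omega_{t,i_t}^2\le1+\int_{T^{-1/2}}^12\varepsilon\Big(\frac{4\beta}{\varepsilon^2}+1\Big)n\,d\varepsilon\le1+n(4\beta\log T+1).
\]

The last statement of the corollary follows from Theorem~\ref{thm:anchors}, since $\Delta\le1$ and $\kappa/\rho_{\min}\ge1$.
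\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We use the standard change of measure for bandits. Let $T_0=\min\{T,\lfloor N/(1024\Delta^2)\rfloor\}\ge1$. All bids equal $1$ in the first $T_0$ rounds, and $b_t=e_1$ afterwards. The later rounds have zero regret.

If all CTRs equal $1/2$, there are two ads $i,j$ whose total number $S$ of wins in the first $T_0$ rounds has expectation at most $2T_0/N\le T_0/8$. Raise their CTRs to $\frac12+2\Delta$ and $\frac12+\Delta$. The new instance has $\Delta_t\ge\Delta$ in every round. The KL divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\varepsilon)$ is at most $4\varepsilon^2$ for $\varepsilon\le1/4$. So the divergence between the two laws of the first $T_0$ rounds is at most $16\Delta^2\cdot2T_0/N\le1/32$, and by Pinsker's inequality their total variation distance is at most $1/8$. Hence $\E[S]\le T_0/4$ in the new instance.

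In each of these rounds the benchmark is $\frac12+\Delta$ and the price is at most $1$. The expected regret is therefore at least $\Delta T_0-2\Delta\E[S]\ge\Delta T_0/2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Use Lemma~\ref{lem:two} with $\delta=1/(6\sqrt T)$, which is at most $2^{-12}$ for large $T$, and let $\calF=\{\rho^+,\rho^-\}$. Let $\mathcal H_t=(\widetilde\rho_u,i_u,c_u)_{u<t}$. For a bid-oblivious learner, the conditional law of $\widetilde\rho_t$ given $\mathcal H_t$ is a function of $\mathcal H_t$ that does not depend on the instance. Applying Lemma~\ref{lem:two}(ii) to this law gives $s^\pm(\mathcal H_t)$ and $a^\pm(\mathcal H_t)$. When the truth is $\rho^\pm$, the adversary draws $b_t$ from $\mathcal B_{s^\pm(\mathcal H_t)}$. By Lemma~\ref{lem:two}(i), these bids are $1$-smooth, $K_t=1$, and $\Delta_t\ge\sqrt\delta/64=\Theta(T^{-1/4})$.

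The law of $i_t$ given $\mathcal H_t$ and $\widetilde\rho_t$ does not depend on $s$. So the two laws of $\mathcal H_t$ differ only through the clicks. Each click contributes at most $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$ to their KL divergence. By the chain rule and Pinsker's inequality, their total variation distance is at most $\sqrt{8T\delta^2}\le1/2$.

Write $\E^\pm$ for the expectations in the two instances. Since $a^\pm\ge0$ and $a^++a^-\ge\delta/8$ pointwise, integrating against the minimum of the two laws gives
\[
\E^+[a^+(\mathcal H_t)]+\E^-[a^-(\mathcal H_t)]\ge\frac\delta{16}.
\]
Summing over the rounds,
\[
\E^+[\Reg]+\E^-[\Reg]\ge T\Big(\frac\delta{16}-\frac{2\delta}{64}\Big)=\frac{\sqrt T}{192},
\]
so one of the two instances has expected regret at least $\sqrt T/384$.
\end{proof}

\end{document}
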